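\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\PP}{\mathcal P}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Outliers of (flipped) Toeplitz matrices: an upper bound for H\"older generating functions and its sharpness for smooth moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent papers show that the eigenvalues of the flipped Toeplitz matrices $Y_nT_n(f)$ are distributed as $\pm|f|$ when $f$ has real Fourier coefficients. For continuous $f$ with $m=\min|f|>0$, we study the number $c_n(f)$ of outliers, that is, of eigenvalues in the gap $(-m,m)$. The estimates stated so far are $o(n)$, and $O(1)$ for trigonometric polynomials. For $f$ in the H\"older--Zygmund class $\Lambda^\alpha$, $\alpha>0$, we prove that $c_n(f)$ is at most a constant, depending on $\alpha$ and on the seminorm of $f$, times
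\[
\int_{-\pi}^{\pi}\min\bigl\{n,\ (|f(\theta)|^2-m^2)^{-1/(2\alpha)}\bigr\}\,\mathrm d\theta .
\]
For every prescribed even positive modulus of H\"older smoothness $2\alpha$, we construct a function $f\in\Lambda^\alpha$ for which $1+c_n(f)$ has exactly this order. We also show that $c_n(f)$ can exceed any given $o(n)$ sequence, even if $f\in C^\infty$ and $|f|$ is strictly monotone on $[0,\pi]$. Finally, if the global minima of $|f|$ are quadratic and $f$ has one-sided derivatives there, we find a critical size for the corners of $f$ at these points. Below it $c_n(f)$ is bounded, and above it $c_n(f)$ is asymptotic to an explicit multiple of $\log n$.
\end{abstract}

\section{Introduction}

Several recent works \cite{BESV,BEGMSV,Ferrari,Hon,Mazza} describe the spectrum of
\[
H_n(f)=Y_nT_n(f),
\]
where $T_n(f)$ is the Toeplitz matrix generated by $f$ and $Y_n$ reverses the order of the coordinates. If the Fourier coefficients of $f$ are real, then $H_n(f)$ is real symmetric, so that MINRES can be applied to it \cite{PW}, and its eigenvalues are distributed as $\pm|f|$ \cite{Ferrari,Mazza}. Suppose that $f$ is continuous and put $m=\min|f|$, $M=\max|f|$. Since $\|H_n(f)\|\le M$, the eigenvalues which are not values of $\pm|f|$ are precisely those in $(-m,m)$. We call them outliers and denote their number by $c_n(f)$. They are missed by every sampling of $\pm|f|$, and by every convergence estimate based on the two intervals $[-M,-m]$ and $[m,M]$.

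Barbarino, Ekstr\"om, Serra-Capizzano, and Vassalos \cite[Corollary 2]{BESV} state that $c_n(f)=o(n)$ if $m<M$, and that $c_n(f)=O(1)$ for trigonometric polynomials. They also remark that smoothness should reduce the number of outliers. The subsequent paper \cite{BEGMSV} uses Widom's lower bound for the singular values \cite{Widom89}, namely the distance from zero to the convex hull of the range of $f$. This excludes outliers when that distance equals $m$. The classical theory \cite[Chapters 4 and 5]{BS} relates the singular values which tend to zero to the winding number of $f$, and it bounds the number of those below a fixed level $s<m$. We are not aware of quantitative bounds which reach the edge $s=m$ for general H\"older or smooth functions.

In this work we determine how far the estimate of \cite{BESV} can be improved in terms of smoothness. Theorem \ref{th:upper} bounds the number of eigenvalues in $(-s,s)$, for all $s\le m$ and all $f$ in a H\"older--Zygmund class $\Lambda^\alpha$, by an explicit integral. Nothing is assumed about the set where $|f|$ is minimal. Theorem \ref{th:lower} shows that the integral gives the correct worst-case order for each individual even positive modulus of smoothness $2\alpha$. For instance, when the minima of $|f|$ are quadratic, the worst case is $n^{1-\alpha}$ for $\alpha<1$, $\log n$ for $\alpha=1$, and $O(1)$ for $\alpha>1$. Theorem \ref{th:norate} shows that smoothness alone gives no improvement of $o(n)$. Theorem \ref{th:corner} gives the exact coefficient of $\log n$ when $f$ has corners at quadratic minima of $|f|$.

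The upper bound is a Toeplitz analogue of the Cwikel--Lieb--Rozenblum inequality for Schr\"odinger operators. Cwikel's weak-type estimate \cite{Cwikel} requires a Schatten exponent larger than $2$, which here corresponds to $\alpha<1/2$. We reach all $\alpha>0$ by working with triangular Toeplitz matrices. Logarithmic terms are well known for generating functions with jumps \cite{Basor,LW}. In Theorem \ref{th:corner} the function is continuous, and the phenomenon is closer to the critical coupling for inverse-square potentials \cite{KS}.

The paper has the following structure. Section \ref{sec:prel} fixes the notation and provides the tools. The main results are proved in Section \ref{sec:main} and applied to explicit functions in Section \ref{sec:ex}. Section \ref{sec:end} contains a summary and two open questions.

\section{Notation and Basic Notions}\label{sec:prel}

Subsections \ref{ssec:toe} and \ref{ssec:hank} introduce the function classes and the operators. Subsection \ref{ssec:count} describes the outliers by means of quadratic forms, and Subsection \ref{ssec:aux} contains the auxiliary results.

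\subsection{Toeplitz Matrices and Generating Functions}\label{ssec:toe}

Functions of $\theta$ are $2\pi$-periodic and $\dist$ is the distance modulo $2\pi$. We write $z=e^{\ii\theta}$ and $\mathrm d\mu=\mathrm d\theta/(2\pi)$. The norm of $L^2(\mu)$ is $\|\cdot\|$, and $\hat f_k=\int fz^{-k}\dmu$. We identify $\mathbb C^n$ with $\PP_n=\operatorname{span}\{1,z,\dots,z^{n-1}\}$ and denote by $P_n$ the orthogonal projection onto this space. The matrix $T_n(f)=[\hat f_{i-j}]_{i,j=1}^n$ then acts as $T_n(f)p=P_n(fp)$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

Let $E_k(f)$ be the uniform distance from $f$ to the trigonometric polynomials of degree less than $k$. For $\alpha>0$, the class $\Lambda^\alpha$ consists of the continuous functions with
\[
[f]_\alpha=\sup_{k\ge1}k^\alpha E_k(f)<\infty .
\]
We use the following classical properties; see \cite[Chapter III]{Zygmund} and \cite[Appendix 2]{Peller}. For non-integer $\alpha$, $\Lambda^\alpha$ is the H\"older class $C^\alpha$, while $\Lambda^1$ is the Zygmund class and contains the Lipschitz functions. Each $\Lambda^\alpha$ is an algebra, stable under harmonic conjugation and under composition with functions analytic near the range. If $g^{(d)}$ is H\"older continuous with exponent $\beta\in(0,1]$ and constant $K$, then Jackson's inequality gives
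\begin{equation}\label{eq:jackson}
E_k(g)\le C_dKk^{-d-\beta}.
\end{equation}

The Hardy spaces $H^2$ and $H^\infty$ consist of the functions in $L^2$ and $L^\infty$ whose Fourier coefficients of negative index vanish. For $F,G\in H^\infty$, the matrix $T_n(F)$ is lower triangular and $T_n(FG)=T_n(F)T_n(G)$. If $w>0$ and $\log w$ is bounded, the outer function with modulus $w$ is $h=\exp(\log w+\ii\,\widetilde{\log w})$, where the tilde denotes the harmonic conjugate. It satisfies $h^{\pm1}\in H^\infty$, $|h|=w$, and $\hat h_0=\exp\int\log w\dmu$. Its Fourier coefficients are real if $w$ is even.

\subsection{Hankel Operators}\label{ssec:hank}

Let $P_-$ be the orthogonal projection onto $L^2\ominus H^2$. For bounded $f$ we set
\[
\Gamma(f)u=P_-(fu)\quad(u\in H^2),\qquad R_n(f)p=(I-P_n)(fp)\quad(p\in\PP_n).
\]
Both operators have norm at most $\|f\|_\infty$. The second one collects the frequencies of $fp$ below $0$ and above $n-1$. Hence, with $\check f(\theta)=f(-\theta)$ and $(Y_np)(z)=z^{n-1}p(1/z)$,
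\begin{equation}\label{eq:twoends}
\|R_n(f)p\|^2=\|\Gamma(f)p\|^2+\|\Gamma(\check f)Y_np\|^2 .
\end{equation}
For an operator $A$ of finite rank, $\nu(A,s)$ is the number of singular values $\sigma_j(A)$ larger than $s$, and $\|A\|_{S_q}^q=\sum_j\sigma_j(A)^q$.

\subsection{Outliers and Singular Values}\label{ssec:count}

Let $f$ be continuous, with $m=\min|f|>0$. For $0<s\le m$ define
\[
N_n(f,s)=\#\{j:\sigma_j(T_n(f))<s\},\qquad c_n(f)=N_n(f,m).
\]
When the Fourier coefficients are real, $N_n(f,s)$ is the number of eigenvalues of $H_n(f)$ in $(-s,s)$. All the functions we construct have real Fourier coefficients, but Theorems \ref{th:upper} and \ref{th:corner} do not need this assumption.

We have $\|T_n(f)p\|^2=\|fp\|^2-\|R_n(f)p\|^2$, which is Widom's product formula \cite{BS} written for quadratic forms. By the min-max principle, $N_n(f,s)$ is therefore the largest dimension of a subspace of $\PP_n$ whose nonzero elements satisfy
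\begin{equation}\label{eq:minmax}
\|R_n(f)p\|^2>\int g|p|^2\dmu,\qquad g=|f|^2-s^2\ge0 .
\end{equation}
The Avram--Parter theorem \cite[Chapter 5]{BS} says that the singular values of $T_n(f)$ are distributed as $|f|$. It gives
\begin{equation}\label{eq:AP}
\limsup_{n\to\infty}c_n(f)/n\le\mu\{|f|=m\}.
\end{equation}

\subsection{Auxiliary Results}\label{ssec:aux}

We prove five lemmas and then list three facts taken from the literature. The first two lemmas serve for the upper bound. For $q\ge1$ the next inequality is well known and holds for all generating functions. We also need it for $q<1$.

\begin{lemma}\label{lem:tri}
If $F\in H^\infty$, $k\ge1$, and $q>0$, then $\|T_k(F)\|_{S_q}^q\le k\int|F|^q\dmu$.
\end{lemma}

\begin{proof}
Given $\lambda>0$, let $b$ be the outer function with modulus $\min\{1,\lambda/|F|\}$. Then $T_k(F)=T_k(Fb)T_k(b)^{-1}$ and $\|T_k(Fb)\|\le\lambda$. Since $T_k(b)$ is a triangular contraction, the singular values of its inverse are at least $1$ and have product $\hat b_0^{-k}$. Therefore
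\[
\sum_{j=1}^k\log^+\frac{\sigma_j(T_k(F))}{\lambda}\le\sum_{j=1}^k\log\sigma_j\bigl(T_k(b)^{-1}\bigr)=k\int\log^+\frac{|F|}\lambda\dmu .
\]
Now integrate in $\lambda$, using $\int_0^\infty\log^+(x/\lambda)\,q^2\lambda^{q-1}\,\mathrm d\lambda=x^q$.
\end{proof}

The next proof combines Cwikel's idea of truncating at a different height on each scale \cite{Cwikel} with the analytic cut-off functions used in the interpolation of Hardy spaces; see \cite{Kislyakov}.

\begin{lemma}\label{lem:cwikel}
Let $\alpha>0$, $f\in\Lambda^\alpha$, and $F\in H^\infty$. Then $\|\Gamma(fF)u\|\le\|u\|$ for all $u$ in a subspace of $H^2$ of codimension at most
\[
C_\alpha\int\bigl([f]_\alpha|F|\bigr)^{1/\alpha}\dmu .
\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\alpha$. The case of constant $f$ is trivial. Otherwise, moving a scalar factor from $f$ to $F$, we may assume that $[f]_\alpha=1$. Taking differences of best approximations, we write
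\[
f=f_0+\sum_{j\ge1}f_j,\qquad \|f_j\|_\infty\le(1+2^\alpha)2^{-j\alpha}\quad(j\ge1),
\]
where $f_0$ is constant and $f_j$ is a trigonometric polynomial of degree less than $2^j$. Put $q=\min\{1,1/(2\alpha)\}$, $r=\lceil2/q\rceil$, and $\lambda_j=\delta2^{j\alpha}$, with $\delta>0$ to be chosen. Let $b_j$ be the outer function with modulus $\min\{1,\lambda_j/|F|\}^2$, and let
\[
F_j=F(1-b_j)^r\in H^\infty .
\]
For large $j$ we have $F_j=0$. Since $\Gamma(f_0F)=0$,
\begin{equation}\label{eq:split}
\Gamma(fF)=\Gamma\Bigl(\sum_{j\ge1}f_j(F-F_j)\Bigr)+B,\qquad B=\sum_{j\ge1}\Gamma(f_jF_j).
\end{equation}
From $|F-F_j|\le2^r|F||b_j|$ we obtain, almost everywhere,
\[
\sum_{j\ge1}|f_j||F-F_j|\le C\delta\sum_{j\ge1}\min\Bigl\{\frac{|F|}{\lambda_j},\frac{\lambda_j}{|F|}\Bigr\}\le\frac{2C\delta}{1-2^{-\alpha}} .
\]
We fix $\delta$ so that the right-hand side equals $1/2$. The first operator on the right of \eqref{eq:split} then has norm at most $1/2$.

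To estimate $B$, let $y_j=\int b_j\dmu\in(0,1]$. Since $|b_j|\le1$,
\[
\int|1-b_j|^2\dmu\le2(1-y_j)\le-2\log y_j=4\int\log^+\frac{|F|}{\lambda_j}\dmu\le\frac4{q\lambda_j^q}\int_{\{|F|>\lambda_j\}}|F|^q\dmu .
\]
As $rq\ge2$, it follows that
\[
\int|F_j|^q\dmu\le2^{rq}\int_{\{|F|>\lambda_j\}}|F|^q\dmu+2^{rq-2}\lambda_j^q\int|1-b_j|^2\dmu\le C\int_{\{|F|>\lambda_j\}}|F|^q\dmu .
\]
The operator $\Gamma(f_j)$ vanishes on $z^{2^j}H^2$, so that $\Gamma(f_jF_j)=\Gamma(f_j)T_{2^j}(F_j)P_{2^j}$. By Lemma \ref{lem:tri} and Fact \ref{f:q} below,
\[
\|B\|_{S_q}^q\le C\sum_{j\ge1}2^{j(1-\alpha q)}\int_{\{|F|>\lambda_j\}}|F|^q\dmu\le C\int|F|^{1/\alpha}\dmu .
\]
In the last step we summed the geometric series over $2^j<(|F|/\delta)^{1/\alpha}$, using $\alpha q<1$. Finally, $\nu(B,1/2)\le2^q\|B\|_{S_q}^q$, and $B$ has norm at most $1/2$ on a subspace of codimension $\nu(B,1/2)$.
\end{proof}

The following two lemmas serve for the lower bounds. For $j\ge0$ put
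\[
L_j=4^j,\qquad W_j=\operatorname{span}\{z^l:2L_j<l<4L_j\}.
\]
These spaces are mutually orthogonal, and $W_j\subset\PP_n$ when $4L_j\le n$.

\begin{lemma}\label{lem:lac}
Let $w$ be even, positive, and H\"older continuous, let $m=\min w$, and let $h$ be the outer function with modulus $w$. Given $\ve_j\ge0$ with $\sum_j\ve_j\le1/2$, define
\begin{equation}\label{eq:f}
\psi=1+\sum_{j\ge0}\ve_jz^{6L_j},\qquad f=h\,\overline\psi/\psi .
\end{equation}
Then $f$ is continuous, has real Fourier coefficients and winding number zero, and $|f|=w$. Moreover, if $p=\sum_jp_j\in\PP_n$ with $p_j\in W_j$, then
\begin{equation}\label{eq:lac}
\|R_n(f)p\|^2\ge\frac{4m^2}9\sum_j\ve_j^2\|p_j\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The functions $h$ and $\psi$ have real Fourier coefficients, $h$ is the exponential of a continuous function, and $|\psi-1|\le1/2$. This gives the first assertions. Since $\psi/h\in H^\infty$, we have $P_-(\overline\psi p)=P_-\bigl((\psi/h)P_-(fp)\bigr)$, and hence
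\[
\|P_-(\overline\psi p)\|\le\frac3{2m}\|R_n(f)p\| .
\]
Let $2L_j<l<4L_j$. The coefficient of $z^{-l}$ in $\overline\psi p$ is $\sum_i\ve_i\hat p_{6L_i-l}$. For $i<j$ the index $6L_i-l$ is negative. For $i>j$ it lies in $(5L_i,6L_i)$, hence between the frequencies of $W_i$ and those of $W_{i+1}$. Only the term $i=j$ remains. As $l$ varies, $6L_j-l$ runs over all the frequencies of $W_j$. Thus $\|P_-(\overline\psi p)\|^2\ge\sum_j\ve_j^2\|p_j\|^2$.
\end{proof}

An arc of generation $j$ is one of the $L_j$ arcs $I=[x_I,x_I+2\pi/L_j)$ with $x_I\in(2\pi/L_j)\mathbb Z\cap[0,2\pi)$. We attach a standard wave packet to each of them.

\begin{lemma}\label{lem:packets}
There is an orthonormal system $\{e_I\}$, indexed by the arcs of all generations, with the following properties. If $I$ has generation $j$, then $e_I\in W_j$ and, for every $r>0$,
\[
|e_I(\theta)|\le C_rL_j^{1/2}\bigl(1+L_j\dist(\theta,x_I)\bigr)^{-r}.
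\]
\end{lemma}

\begin{proof}
Choose a real $\chi\in C^\infty(\mathbb R)$, supported in $[2,4]$, with $\sum_{k\in\mathbb Z}\chi(t+k)^2=1$. With $L=L_j$, set
\[
e_I(\theta)=L^{-1/2}\sum_{l\in\mathbb Z}\chi(l/L)e^{\ii l(\theta-x_I)} .
\]
For two arcs $I,I'$ of generation $j$, grouping the indices modulo $L$ shows that the inner product is $L^{-1}\sum_{l=0}^{L-1}e^{\ii l(x_{I'}-x_I)}$. This equals $1$ if $I=I'$ and $0$ otherwise. By Poisson summation, $e_I(\theta)=L^{1/2}\sum_{k}X(L(\theta-x_I+2\pi k))$, where $X(y)=\int_{\mathbb R}\chi(t)e^{\ii ty}\,\mathrm dt$ is a Schwartz function. The pointwise bound follows.
\end{proof}

The last lemma serves for the case of corners. It is a variant of known results on truncated Hankel matrices \cite{Fedele,Widom66}, and its proof uses the asymptotic orthogonality argument of \cite{PY}. We write $\arccosh_+x=\arccosh\max\{1,x\}$, and $\mathbb H_k=[(a+b+1)^{-1}]_{a,b=0}^{k-1}$ is the Hilbert matrix.

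\begin{lemma}\label{lem:jumps}
Let $\phi$ be continuous except at distinct points $\theta_1,\dots,\theta_\ell$, where it has one-sided limits and jumps $J_1,\dots,J_\ell\in\mathbb C$. For every $s>0$,
\[
\nu(R_n(\phi),s)=\frac{2\log n}{\pi^2}\sum_{j=1}^\ell\arccosh_+\frac{|J_j|}{2s}+o(\log n).
\]
If $\max_j|J_j|<2s$, then $\nu(R_n(\phi),s)=O(1)$.
\end{lemma}

\begin{proof}
Write $A_n\approx B_n$ if, whenever $0<s<t$,
\[
\nu(A_n,t)\le\nu(B_n,s)+O(1),\qquad\nu(B_n,t)\le\nu(A_n,s)+O(1).
\]
This is an equivalence relation which respects direct sums, and it is equivalent to $A_n^*A_n\approx B_n^*B_n$. By Weyl's inequalities it holds if, for each $\ve>0$, the difference $A_n-B_n$ is the sum of an operator of bounded rank and one of norm at most $\ve$. In particular, it holds if $\|A_n-B_n\|_{S_2}=O(1)$.

For a trigonometric polynomial $\tau$, the rank of $R_n(\tau)$ is bounded. By uniform approximation, adding a continuous function to $\phi$ does not change the class of $R_n(\phi)$. We may therefore take $\phi$ to be a combination of sawtooth functions, so that
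\[
\hat\phi_l=\frac1{2\pi\ii l}\sum_{j=1}^\ell J_je^{-\ii l\theta_j},\qquad l\ne0 .
\]
By \eqref{eq:twoends}, $R_n(\phi)$ consists of the two blocks $[\hat\phi_{\mp(a+b+1)}]$, $a\ge0$, $0\le b<n$, where the columns of the second block are counted from the end. Let $k=\lfloor n/2\rfloor$. The entries with $\max\{a,b\}\ge k$ have square sum $O(n\sum_{l>k}l^{-2})=O(1)$. Deleting them leaves the direct sum of two $k\times k$ matrices, each of the form
\[
A=\sum_{j=1}^\ell A^{(j)},\qquad A^{(j)}=\omega_jU_j\mathbb H_kU_j,\qquad|\omega_j|=\frac{|J_j|}{2\pi},\qquad U_j=\diag(e^{\pm\ii a\theta_j})_{a=0}^{k-1}.
\]
For $|\zeta|=1$, $\zeta\ne1$, summation by parts gives
\[
\Bigl|\sum_{l=0}^{k-1}\frac{\zeta^l}{(a+l+1)(l+b+1)}\Bigr|\le\frac{2}{|1-\zeta|(a+1)(b+1)} .
\]
Hence $A^{(i)*}A^{(j)}$ and $A^{(i)}A^{(j)*}$ are bounded in $S_2$ for $i\ne j$. Let $Z$ be the block column with entries $A^{(j)}$. Then $A^*A\approx Z^*Z\approx ZZ^*\approx\bigoplus_jA^{(j)}A^{(j)*}$. We conclude that
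\[
R_n(\phi)\approx\bigoplus_{j=1}^\ell\frac{|J_j|}{2\pi}(\mathbb H_k\oplus\mathbb H_k).
\]
Both assertions follow from Fact \ref{f:hilbert} and the continuity of $\arccosh_+$.
\end{proof}

The three results quoted from the literature are the following.

\begin{fact}[\cite{McCarthy}]\label{f:q}
If $0<q\le1$ and $A,B$ have finite rank, then $\|A+B\|_{S_q}^q\le\|A\|_{S_q}^q+\|B\|_{S_q}^q$.
\end{fact}

\begin{fact}[see \cite{CCW}]\label{f:sub}
Let $i\ge1$ and let $u\in C^i[0,1]$ be real with $|u^{(i)}|\ge1$. For every $y>0$, the set $\{|u|\le y\}$ has Lebesgue measure at most $C_iy^{1/i}$.
\end{fact}

\begin{fact}[Hilbert's inequality and \cite{Widom66}; see also \cite{Fedele}]\label{f:hilbert}
We have $\|\mathbb H_k\|\le\pi$ and, for each $t>0$,
\[
\nu(\mathbb H_k,t)=\frac{\log k}{\pi^2}\arccosh_+\frac\pi t+o(\log k).
\]
\end{fact}

\section{Outliers of Flipped Toeplitz Matrices}\label{sec:main}

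This section has three parts. Subsection \ref{ssec:holder} contains the matching bounds in $\Lambda^\alpha$. Subsection \ref{ssec:norate} shows that a rate requires information on both the smoothness of $f$ and the minima of $|f|$. Subsection \ref{ssec:corner} deals with corners.

\subsection{H\"older--Zygmund Case}\label{ssec:holder}

In the following integrals the minimum is understood to be $n$ where the denominator vanishes.

\begin{theorem}\label{th:upper}
Let $\alpha>0$ and let $f\in\Lambda^\alpha$ be non-constant, with $m=\min|f|>0$. For all $n\ge1$ and $0<s\le m$,
\begin{equation}\label{eq:upper}
N_n(f,s)\le C_\alpha\int\min\Bigl\{n,\ \Bigl(\frac{[f]_\alpha^2}{|f|^2-s^2}\Bigr)^{1/(2\alpha)}\Bigr\}\dmu ,
\end{equation}
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
Let $\mathcal I$ be the integral in \eqref{eq:upper}, and put
\[
g=|f|^2-s^2,\qquad\rho=[f]_\alpha^2n^{-2\alpha},\qquad S=\{g\le\rho\}.
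\]
The integrand equals $n$ on $S$. Hence the positive semidefinite matrix $T_n(1_S)$ has trace $n\mu(S)\le\mathcal I$, and at most $2\mathcal I$ of its eigenvalues exceed $1/2$. On a subspace of $\PP_n$ of codimension at most $2\mathcal I$ we thus have $\int_S|p|^2\dmu\le\|p\|^2/2$. There $\int g|p|^2\dmu\ge\rho\|p\|^2/2$, so that
\begin{equation}\label{eq:reg}
\int(g+\rho)|p|^2\dmu\le3\int g|p|^2\dmu .
\end{equation}

Let $h$ be the outer function with $|h|^2=(g+\rho)/6$. Then $F=1/h\in H^\infty$ and
\[
\int([f]_\alpha|F|)^{1/\alpha}\dmu=\int\Bigl(\frac{6[f]_\alpha^2}{g+\rho}\Bigr)^{1/(2\alpha)}\dmu\le6^{1/(2\alpha)}\mathcal I .
\]
Lemma \ref{lem:cwikel}, applied to $u=hp$, shows that
\[
\|\Gamma(f)p\|^2\le\frac16\int(g+\rho)|p|^2\dmu
\]
on a subspace of $\PP_n$ of codimension at most $C_\alpha\mathcal I$. The same argument with $\check f$, $\check g$, and $Y_np$ gives the same bound for $\|\Gamma(\check f)Y_np\|^2$ on another such subspace. On the intersection of the three subspaces, \eqref{eq:twoends} and \eqref{eq:reg} yield $\|R_n(f)p\|^2\le\int g|p|^2\dmu$. A subspace on which \eqref{eq:minmax} holds meets this intersection only at zero. Its dimension is therefore at most $(2+2C_\alpha)\mathcal I$.
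\end{proof}

We now show that \eqref{eq:upper} has the right order for every sufficiently smooth modulus. The subdivision used in the proof is of the Calder\'on--Zygmund type employed for counting eigenvalues in \cite{Fefferman}.

\begin{theorem}\label{th:lower}
Let $\alpha>0$ and write $2\alpha=d+\beta$, where $d\ge0$ is an integer and $0<\beta\le1$. Let $w\in C^d$ be even and positive, and suppose that $w^{(d)}$ is H\"older continuous with exponent $\beta$. Then there exists $f\in\Lambda^\alpha$, with real Fourier coefficients, winding number zero, and $|f|=w$, such that
\begin{equation}\label{eq:sharp}
1+N_n(f,s)\asymp\Phi_n(s):=\int\min\bigl\{n,\ (w^2-s^2)^{-1/(2\alpha)}\bigr\}\dmu ,
\end{equation}
uniformly in $n\ge1$ and $0<s\le m=\min w$.
\end{theorem}

\begin{proof}
Let $g=w^2-s^2$, and let $K>0$ be a H\"older constant for $g^{(d)}$ on $\mathbb R$. We choose it independently of $s$. All the constants below are independent of $n$ and $s$. For an arc $I$ of length $|I|$ define
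\[
g_I(t)=K^{-1}|I|^{-2\alpha}g(x_I+|I|t),\qquad t\in\mathbb R .
\]
The function $g_I^{(d)}$ has H\"older constant at most $1$. We call $I$ \emph{flat} if
\begin{equation}\label{eq:flat}
|g_I^{(i)}(0)|\le3^{d-i+1},\qquad i=0,\dots,d .
\end{equation}
For $n\ge4$, let $j_n$ be determined by $4L_{j_n}\le n<16L_{j_n}$, and let $G_n$ be the number of flat arcs of generation at most $j_n$.

\medskip
\noindent\emph{Step 1: the flat arcs control the integral.}
Suppose that $I$ is not flat, and let $i$ be the largest index violating \eqref{eq:flat}. For $0\le t\le1$, Taylor's formula gives
\[
|g_I^{(i)}(t)|\ge3^{d-i+1}-\sum_{l=i+1}^d3^{d-l+1}-1\ge1 .
\]
If $i=0$, then $g_I\ge1$ on $[0,1]$. If $i\ge1$, we apply Fact \ref{f:sub} and use $i\le d<2\alpha$. In both cases
\[
\int_Ig^{-1/(2\alpha)}\,\mathrm d\theta=K^{-1/(2\alpha)}\int_0^1g_I^{-1/(2\alpha)}\,\mathrm dt\le C .
\]
Start from the arc of generation $0$, and subdivide an arc into four whenever it is flat and has generation less than $j_n$. This produces a partition of the circle into at most $1+3G_n$ arcs. Each of them either is not flat, or has generation $j_n$ and hence satisfies $n\mu(I)<16$. Consequently
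\begin{equation}\label{eq:count}
\Phi_n(s)\le C(1+G_n).
\end{equation}

\medskip
\noindent\emph{Step 2: the quadratic form on the flat wave packets.}
If $I$ is flat and has generation $j$, Taylor's formula gives $g_I(t)\le C(1+|t|)^{2\alpha}$ on $\mathbb R$. By Lemma \ref{lem:packets} with $r=\alpha+2$,
\[
g(\theta)^{1/2}|e_I(\theta)|\le CL_j^{1/2-\alpha}\,k_I(\theta),\qquad k_I(\theta)=\bigl(1+L_j\dist(\theta,x_I)\bigr)^{-2}.
\]
The sum of the $k_I$ over one generation is uniformly bounded, and $\int k_I\dmu\le C/L_j$. Let $p_j=\sum_Iu_Ie_I$, where $I$ runs over the flat arcs of generation $j$, and put $y_j=L_j^{-\alpha}\|p_j\|$. By the Cauchy--Schwarz inequality,
\[
\int g|p_j|^2\dmu\le CL_j^{1-2\alpha}\sum_I|u_I|^2\int k_I\dmu\le Cy_j^2 .
\]
For $i<j$, all the frequencies of $p_j\overline{p_i}$ exceed $2L_j-4L_i\ge L_j$. Hence \eqref{eq:jackson} gives
\[
\Bigl|\int gp_j\overline{p_i}\dmu\Bigr|\le E_{L_j}(g)\|p_i\|\|p_j\|\le C4^{-(j-i)\alpha}y_iy_j .
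\]
Summing over $i$ and $j$, we find a constant $C_0$ such that every finite sum $p=\sum_jp_j$ satisfies
\begin{equation}\label{eq:kin}
\int g|p|^2\dmu\le C_0\sum_jL_j^{-2\alpha}\|p_j\|^2 .
\end{equation}

\medskip
\noindent\emph{Step 3: the generating function.}
Choose $A>0$ with $4m^2A^2/9>C_0$, and then $j_0$ with $A\sum_{j\ge j_0}L_j^{-\alpha}\le1/2$. Define $f$ by \eqref{eq:f}, with $\ve_j=AL_j^{-\alpha}$ for $j\ge j_0$ and $\ve_j=0$ otherwise. This function does not depend on $n$ or $s$. Truncating the series shows that $\psi\in\Lambda^\alpha$. Also $w\in\Lambda^\alpha$, so $h$ and $f$ belong to $\Lambda^\alpha$.

By \eqref{eq:lac} and \eqref{eq:kin}, inequality \eqref{eq:minmax} holds for every nonzero $p$ in the span of the $e_I$ with $I$ flat and of generation between $j_0$ and $j_n$. Thus $N_n(f,s)\ge G_n-4^{j_0}$. Together with \eqref{eq:count}, this gives $\Phi_n(s)\le C(1+N_n(f,s))$ for $n\ge4$, and the same is trivially true for $n<4$. The opposite inequality follows from Theorem \ref{th:upper} and from $\Phi_n(s)\ge\min\{1,\|w\|_\infty^{-1/\alpha}\}$.
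\end{proof}

\begin{corollary}\label{cor:power}
Let $f\in\Lambda^\alpha$ with $m>0$. Suppose that $|f(\theta)|-m\ge c\dist(\theta,\mathcal Z)^\gamma$ for a nonempty finite set $\mathcal Z$ and constants $c,\gamma>0$. Then
\[
c_n(f)=\begin{cases}
O(1),&\alpha>\gamma/2,\\
O(\log n),&\alpha=\gamma/2,\\
O(n^{1-2\alpha/\gamma}),&\alpha<\gamma/2 .
\end{cases}
\]
For every pair $(\alpha,\gamma)$ with $0<\alpha\le\gamma/2$, there is such a function, with real Fourier coefficients, for which $c_n(f)$ has exactly the stated order as $n\to\infty$.
\end{corollary}

\begin{proof}
The three expressions give the order of $\int_0^1\min\{n,t^{-\gamma/(2\alpha)}\}\,\mathrm dt$, so the bounds follow from Theorem \ref{th:upper}. When $2\alpha\le\gamma$, the modulus $w=(1+|\sin(\theta/2)|^\gamma)^{1/2}$ satisfies the hypotheses of Theorem \ref{th:lower}.
\end{proof}

In particular, the bound $O(1)$ extends from trigonometric polynomials to all real-analytic functions with non-constant modulus.

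\subsection{Continuous and Infinitely Differentiable Cases}\label{ssec:norate}

In both parts of the next theorem, $|f|$ has a single minimum point, so that $c_n(f)=o(n)$ by \eqref{eq:AP}.

\begin{theorem}\label{th:norate}
Let $\delta_n>0$ and $\delta_n\to0$. There exist zero-free functions with real Fourier coefficients and winding number zero, of each of the following two kinds.
\begin{enumerate}
\item $f\in C^\infty$, $|f|$ is strictly increasing on $[0,\pi]$, and $c_n(f)\ge n\delta_n$ for all large $n$.
\item $f$ is continuous, $|f|^2=5-4\cos\theta$, and $c_n(f)\ge n\delta_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $t_j=2^{-j}+32\pi\sup_{n\ge4L_j}\delta_n$. Then $t_j\to0$, and we only consider indices with $2t_j<\pi$. There is an even $g\in C^\infty$, strictly increasing on $[0,\pi]$, such that $g(0)=0$ and $g(2t_j)\le L_j^{-j}$. Indeed, let $g_k\in C^\infty$ be even, zero on $[0,1/k]$, and strictly increasing on $[1/k,\pi]$. Each $g_k$ is nonzero at only finitely many of the points $2t_j$, so $g=\sum_{k\ge1}a_kg_k$ is suitable if the $a_k>0$ decrease fast enough.

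Let $\mathcal F_j$ be the family of arcs of generation $j$ with $0\le x_I\le t_j$. Since $L_jt_j\ge L_j^{1/2}$, Lemma \ref{lem:packets} gives $\int g|e_I|^2\dmu\le L_j^{-j}+C_rL_j^{1-r}$ for $I\in\mathcal F_j$ and every $r$. Hence the positive numbers
\[
\ve_j=2\Bigl(\sum_{I\in\mathcal F_j}\int g|e_I|^2\dmu\Bigr)^{1/2}
\]
decay faster than every power of $L_j$. Set $\ve_j=0$ for finitely many initial indices, so that $\sum_j\ve_j\le1/2$, and define $f$ by \eqref{eq:f} with $w=(1+g)^{1/2}$. Then $f\in C^\infty$ and $m=1$.

Let $n$ be large and $4L_j\le n<16L_j$. For nonzero $p\in\operatorname{span}\{e_I:I\in\mathcal F_j\}$, the Cauchy--Schwarz inequality and \eqref{eq:lac} give
\[
\int g|p|^2\dmu\le\tfrac14\ve_j^2\|p\|^2<\|R_n(f)p\|^2 .
\]
Therefore $c_n(f)\ge\#\mathcal F_j\ge t_jL_j/(2\pi)\ge n\delta_n$.

2. Take $h=2-z$ in \eqref{eq:f}, so that $m=1$ and $g=|f|^2-1=4-4\cos\theta$. On $W_j$, the form $\int g|p|^2\dmu$ is represented by $T_{2L_j-1}(g)$. Its $l$-th smallest eigenvalue is
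\[
4-4\cos\frac{l\pi}{2L_j}\le\frac{\pi^2l^2}{2L_j^2},
\]
which is less than $4\ve_j^2/9$ for $1\le l\le\ve_jL_j/4$. By \eqref{eq:lac}, every admissible choice of the $\ve_j$ gives
\begin{equation}\label{eq:explicit}
c_n(f)\ge\lfloor\ve_jL_j/4\rfloor\qquad\text{whenever }n\ge4L_j .
\end{equation}
The numbers $4\lceil4L_j\delta_{4L_j}\rceil/L_j$ tend to zero. Let $\ve_j$ be equal to them along a subsequence on which their sum is at most $1/2$, and zero elsewhere. The claim follows from \eqref{eq:explicit} with $n=4L_j$.
\end{proof}

\subsection{Generating Functions with Corners}\label{ssec:corner}

For quadratic minima, the critical exponent in Corollary \ref{cor:power} is $\alpha=1$. If one-sided derivatives exist at the minimum points, they determine the leading term, and only continuity is needed elsewhere.

\begin{theorem}\label{th:corner}
Let $f$ be continuous, and let $|f|$ attain its minimum $m>0$ exactly at $\theta_1,\dots,\theta_\ell$. Suppose that, for each $j$, the one-sided derivatives $f'_\pm(\theta_j)$ exist and
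\[
\lim_{\theta\to\theta_j}\frac{|f(\theta)|^2-m^2}{(\theta-\theta_j)^2}=a_j^2,\qquad0<a_j<\infty .
\]
Put $\kappa_j=|f'_+(\theta_j)-f'_-(\theta_j)|/(2a_j)$. Then
\[
c_n(f)=\frac{2\log n}{\pi^2}\sum_{j=1}^\ell\arccosh_+\kappa_j+o(\log n).
\]
If $\max_j\kappa_j<1$, and in particular if $f$ is differentiable at each $\theta_j$, then $c_n(f)=O(1)$.
\end{theorem}

\begin{proof}
Let $g=|f|^2-m^2$ and fix $0<\ve<1$. The function $g^{1/2}/\prod_j|z-e^{\ii\theta_j}|$ extends to a positive continuous function. Approximate it uniformly by a positive trigonometric polynomial, and multiply the latter by $\prod_j(z-e^{\ii\theta_j})$ and by a power of $z$. We obtain a polynomial $v$ in $z$ such that
\begin{equation}\label{eq:v}
(1-\ve)|v|\le g^{1/2}\le(1+\ve)|v| .
\end{equation}
Its only zeros on the unit circle are the simple zeros $e^{\ii\theta_j}$. Let $\tau$ be a polynomial in $z$ which interpolates $f$ at these points, and set $\phi=(f-\tau)/v$. Then $\phi$ satisfies the hypotheses of Lemma \ref{lem:jumps}. By \eqref{eq:v}, its jumps satisfy
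\begin{equation}\label{eq:J}
2(1-\ve)\kappa_j\le|J_j|=\frac{|f'_+(\theta_j)-f'_-(\theta_j)|}{|v'(e^{\ii\theta_j})|}\le2(1+\ve)\kappa_j .
\end{equation}

Let $D$ be the larger of the degrees of $v$ and $\tau$. Let $V$ be the space of those $p\in\PP_n$ for which the Fourier coefficients of $fp$ with indices $n,\dots,n+D-1$ vanish. It has codimension at most $D$ in $\PP_n$, and $vV$ has codimension at most $2D$ in $\PP_{n+D}$. Since $fp=\phi vp+\tau p$ and $\tau p\in\PP_{n+D}$, we have
\[
R_n(f)p=R_{n+D}(\phi)(vp),\qquad p\in V .
\]
Now \eqref{eq:minmax} and \eqref{eq:v} imply
\[
\nu\bigl(R_{n+D}(\phi),1+\ve\bigr)-2D\le c_n(f)\le\nu\bigl(R_{n+D}(\phi),1-\ve\bigr)+D .
\]
Apply Lemma \ref{lem:jumps} and \eqref{eq:J}, divide by $\log n$, and let first $n\to\infty$ and then $\ve\to0$. This proves the asymptotic formula. If $\max_j\kappa_j<1$, choose $\ve$ with $(1+\ve)\max_j\kappa_j<1-\ve$ and use the last assertion of Lemma \ref{lem:jumps}.
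\end{proof}

\section{Examples}\label{sec:ex}

We apply the results to explicit generating functions. All the statements below follow from Section \ref{sec:main}, and no numerical computation is involved.

\begin{exmp}
Consider the functions with real Fourier coefficients and $|f|^2=5-4\cos\theta$. They all give the same eigenvalue distribution for $H_n(f)$, supported in $[-3,-1]\cup[1,3]$. The function $h=2-z$ has no outliers, because $\|T_n(h)^{-1}\|=\|T_n(1/h)\|\le1$. Now let $0<\alpha<1$ and
\[
f=(2-z)\frac{\overline\psi}{\psi},\qquad\psi=1+A\sum_{j\ge0}4^{-j\alpha}z^{6\cdot4^j},\qquad0<A\le\frac{1-4^{-\alpha}}2 .
\]
By \eqref{eq:explicit} and Corollary \ref{cor:power}, $c_n(f)\asymp n^{1-\alpha}$ for large $n$, however small $A$ is. Table \ref{tab} lists the worst cases for this fixed modulus.
\end{exmp}

\begin{table}[ht]
\centering
\caption{Eigenvalues of $H_n(f)$ in $(-1,1)$ when $|f|^2=5-4\cos\theta$.}\label{tab}
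\begin{tabular}{lll}
\toprule
Regularity of $f$&Worst case for $c_n(f)$&Reference\\
\midrule
continuous&$o(n)$, with no better rate&Theorem \ref{th:norate}\\
$\Lambda^\alpha$, $0<\alpha<1$&order $n^{1-\alpha}$&Corollary \ref{cor:power}\\
$\Lambda^1$&order $\log n$&Corollary \ref{cor:power}\\
continuous, and differentiable at $\theta=0$&bounded&Theorem \ref{th:corner}\\
\bottomrule
\end{tabular}
\end{table}

\begin{exmp}
Let $w\in C^\infty$ be even, positive, non-constant, and equal to its minimum on an interval. For each $\alpha$, Theorem \ref{th:lower} gives $f\in\Lambda^\alpha$ with $|f|=w$ and $c_n(f)\asymp n$ for large $n$. Thus the estimate $o(n)$ in \cite[Corollary 2]{BESV} needs a hypothesis in addition to $m<M$. By \eqref{eq:AP}, it is enough that $\{|f|=m\}$ have measure zero.
\end{exmp}

\begin{exmp}
For $\kappa\ge0$, the function
\[
f_\kappa(\theta)=\sqrt{1+\cos^2\theta}\,\exp\bigl(\ii\kappa\sin\theta\,|\cos\theta|\bigr)
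\]
is Lipschitz and piecewise analytic, and it has real Fourier coefficients. Its modulus is minimal at $\pm\pi/2$, where $a_j=1$ and $\kappa_j=\kappa$. By Theorem \ref{th:corner}, $c_n(f_\kappa)$ is bounded for $\kappa<1$, while
\[
\lim_{n\to\infty}\frac{c_n(f_\kappa)}{\log n}=\frac4{\pi^2}\arccosh\kappa,\qquad\kappa\ge1 .
\]
Hence, for quadratic minima, the order $\log n$ is attained already in the Lipschitz class.
\end{exmp}

\section{Conclusions}\label{sec:end}

The eigenvalue distribution of $H_n(f)$ depends only on $|f|$, whereas the number of outliers also depends on the phase of $f$. For continuous zero-free functions with real Fourier coefficients we have obtained the following results.
\begin{itemize}
\item If $f\in\Lambda^\alpha$, the outliers obey the bound \eqref{eq:upper}. Its order is attained for every even positive modulus of H\"older smoothness $2\alpha$, simultaneously for all $n$ and all levels $s\le m$, up to an additive constant.
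\item The estimate $o(n)$ admits no general improvement for $C^\infty$ functions whose modulus is strictly monotone on $[0,\pi]$, nor for continuous functions with $|f|^2=5-4\cos\theta$.
\item If the global minima of $|f|$ are quadratic and $f$ has one-sided derivatives there, then $c_n(f)$ is bounded when all $\kappa_j<1$. It grows like an explicit multiple of $\log n$ when some $\kappa_j>1$.
\end{itemize}
Two questions remain open. The first is the worst-case order for a prescribed modulus which belongs to $\Lambda^\alpha$ but does not have smoothness $2\alpha$. The second is to decide when $c_n(f)$ is bounded in the critical case $\max_j\kappa_j=1$, where Theorem \ref{th:corner} gives only $o(\log n)$.

\begin{thebibliography}{99}

\bibitem{BESV} G. Barbarino, S.-E. Ekstr\"om, S. Serra-Capizzano, and P. Vassalos, \emph{Theoretical results for eigenvalues, singular values, and eigenvectors of (flipped) Toeplitz matrices and related computational proposals}, arXiv:2203.06992, 2022.

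\bibitem{BEGMSV} G. Barbarino, S.-E. Ekstr\"om, C. Garoni, D. Meadon, S. Serra-Capizzano, and P. Vassalos, \emph{Spectral properties of flipped Toeplitz matrices}, arXiv:2312.06170, 2023.

\bibitem{Basor} E. L. Basor, \emph{Trace formulas for Toeplitz matrices with piecewise continuous symbols}, J. Math. Anal. Appl., 120 (1986), pp. 25--38.

\bibitem{BS} A. B\"ottcher and B. Silbermann, \emph{Introduction to Large Truncated Toeplitz Matrices}, Springer, 1999.

\bibitem{CCW} A. Carbery, M. Christ, and J. Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc., 12 (1999), pp. 981--1015.

\bibitem{Cwikel} M. Cwikel, \emph{Weak type estimates for singular values and the number of bound states of Schr\"odinger operators}, Ann. of Math., 106 (1977), pp. 93--100.

\bibitem{Fedele} E. Fedele, \emph{The spectral density of Hankel operators with piecewise continuous symbols}, Integral Equations Operator Theory, 92 (2020).

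\bibitem{Fefferman} C. Fefferman, \emph{The uncertainty principle}, Bull. Amer. Math. Soc., 9 (1983), pp. 129--206.

\bibitem{Ferrari} P. Ferrari, I. Furci, S. Hon, M. A. Mursaleen, and S. Serra-Capizzano, \emph{The eigenvalue distribution of special 2-by-2 block matrix-sequences with applications to the case of symmetrized Toeplitz structures}, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 1066--1086.

\bibitem{Hon} S. Hon, M. A. Mursaleen, and S. Serra-Capizzano, \emph{A note on the spectral distribution of symmetrized Toeplitz sequences}, Linear Algebra Appl., 579 (2019), pp. 32--50.

\bibitem{KS} W. Kirsch and B. Simon, \emph{Corrections to the classical behavior of the number of bound states of Schr\"odinger operators}, Ann. Physics, 183 (1988), pp. 122--130.

\bibitem{Kislyakov} S. V. Kislyakov, \emph{Interpolation of $H^p$-spaces: some recent developments}, Israel Math. Conf. Proc., 13 (1999), pp. 102--140.

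\bibitem{LW} H. J. Landau and H. Widom, \emph{Eigenvalue distribution of time and frequency limiting}, J. Math. Anal. Appl., 77 (1980), pp. 469--481.

\bibitem{Mazza} M. Mazza and J. Pestana, \emph{Spectral properties of flipped Toeplitz matrices and related preconditioning}, BIT, 59 (2019), pp. 463--482.

\bibitem{McCarthy} C. A. McCarthy, \emph{$c_p$}, Israel J. Math., 5 (1967), pp. 249--271.

\bibitem{Peller} V. V. Peller, \emph{Hankel Operators and Their Applications}, Springer, 2003.

\bibitem{PW} J. Pestana and A. J. Wathen, \emph{A preconditioned MINRES method for nonsymmetric Toeplitz matrices}, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 273--288.

\bibitem{PY} A. Pushnitski and D. Yafaev, \emph{Localization principle for compact Hankel operators}, J. Funct. Anal., 270 (2016), pp. 3591--3621.

\bibitem{Widom66} H. Widom, \emph{Hankel matrices}, Trans. Amer. Math. Soc., 121 (1966), pp. 1--35.

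\bibitem{Widom89} H. Widom, \emph{On the singular values of Toeplitz matrices}, Z. Anal. Anwendungen, 8 (1989), pp. 221--229.

\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
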